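# Nearest neighbor classification under selective sampling without withheld labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta (2012) made nearest neighbor classification consistent under arbitrary selective sampling by concealing the classifier's labels from the sampling strategy. This doubles the label cost, and the guarantee needs a continuity assumption. We replace concealment by rounding the size of the neighborhood up to a power of $1+\epsilon$, and we determine the worst-case risk of the resulting rule. In Euclidean space, if a fraction $\gamma$ of the labels is bought at random, the excess risk with $k$ neighbors is about $\sqrt{2\ln\ln(1/\gamma)/k}$ at worst. No approximate $k$-NN rule does better, even in the constant. A further change removes the continuity assumption.

## 1. Introduction

Let $(\mathcal X,d)$ be a separable metric space and $\mathbf P$ a distribution on $\mathcal X\times\{0,1\}$. Write $\mu$ for its marginal on $\mathcal X$, $\eta(x)=\Pr(Y=1\mid X=x)$ for its regression function, $h^*=1(\eta\ge1/2)$ for the Bayes rule, and $R^*$ for the Bayes risk. Independent pairs $(X_t,Y_t)\sim\mathbf P$ arrive in sequence. A *selective sampling strategy* sees each $X_t$ and must immediately buy or decline its label. Let $Q_n$ be the set of times up to $n$ at which it buys, and $R_n$ the risk of a classifier $T_n$ built at time $n$.

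A strategy can neglect part of the space forever, so some exploration must be imposed. We keep the names that Dasgupta (2012) gave to his conditions.

**(R1)** There are constants $a_t$ such that, given $X_t$ and the past, $Y_t$ is bought with probability at least $a_t$.

Enforcing (R1) costs at most $s_n=a_1+\cdots+a_n$ extra labels in expectation. The choice $a_t=1/t$, called **(R0)**, costs about $\ln n$.

With noisy labels, Dasgupta showed that this is not enough: 1-NN can have risk near 1 when $R^*$ is near 0. He therefore introduced a stronger requirement, **(R2)**, under which the classifier uses only labels that the strategy never sees. He also assumed the following.

**(A3)** $\mu$-almost every point is an atom of $\mu$ or a continuity point of $\eta$.

His main theorem (Theorem 13 there) states that under (R2), (A3) and $s_n/k_n\to\infty$, the $k_n$-NN rule satisfies

$$
\limsup_n\mathbb ER_n\le\begin{cases}2R^*&\text{if }k_n\equiv1,\\ R^*+2/\sqrt k&\text{if }k_n\equiv k,\\ R^*&\text{if }k_n\to\infty.\end{cases}\tag{1}
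$$

Meeting (R2) doubles the number of labels. One could avoid this by voting only with the randomly bought labels, but that discards everything the strategy has achieved. We ask what is possible under (R1) alone when the votes come from the nearest labels, whatever the reason they were bought.

Our *rounded rule* takes the usual $k$-NN ball and enlarges it until the number of stream points inside, labeled or not, is a power of $1+\epsilon$. All labels inside then vote. Define

$$\psi(y)=\sqrt{1-e^{-2y}}\le\sqrt{2y},\qquad\psi(\infty)=1.$$

For fixed $\epsilon$, we show that under every (R1) strategy the excess risk of this rule is at most

$$\psi\left(\frac{\ln\ln(e\lambda_n)+O(1)}{k_n}\right)+o(1),\qquad\lambda_n=\frac n{s_n}$$

(Theorem 6). In Euclidean space, the numerator of $\lambda_n$ can be replaced by a constant times the expected number of labels. On the line, for example, spending $0.1\%$ of the labels on random queries gives asymptotic risk at most $R^*+3.7/\sqrt k$.

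The bound is sharp, including its leading constant, among all approximate $k$-NN rules (Theorem 7). In particular, under (R0) with $k_n\sim c\ln\ln n$ and $\epsilon_n=1/k_n$, the worst asymptotic excess risk is exactly $\sqrt{1-e^{-2/c}}$. When $\ln\ln n\ll k_n\ll\ln n$, the rule is consistent under every (R0) strategy (Corollary 13).

These results use (A3), and no approximate $k$-NN rule can simply drop it. However, they hold for *every* distribution on Euclidean space if a label votes only when the strategy would have bought it anywhere in the ball. Finally, a variant of the rule attains all three bounds of (1) under (R1), assuming nothing about growth beyond $s_n/k_n\to\infty$ (Theorem 14).

### Related work

For passive sampling, bounds of the form (1) go back to Cover and Hart (1967), and distribution-free consistency to Stone (1977). Goetz and Tewari (2019) extended Dasgupta's noiseless result to other local averaging rules. With noise, they proved that sparse random queries make histograms consistent, and gave a counterexample for $k_n$-NN with $k_n\to\infty$. Bhattacharjee, So and Dasgupta (2025) proved online consistency of $k_n$-NN for adaptive processes that are uniformly absolutely continuous. Selective sampling need not have that property, since queries can concentrate on sets of vanishing mass. Kontorovich, Sabato and Urner (2016) and Dasgupta and Freund (2023) analyze particular active learners in metric spaces, whereas we allow any strategy.

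Several ingredients come from earlier work. Geometric grids of bandwidths are standard in Lepski's method, and Delattre and Gaïffas (2011) used them with martingale noise for regression at a point. Dasgupta and Freund (2023) group balls by the number of points they contain and use shared uniform coins to sample fairly from each ball; our screening of votes is in the same spirit. Controlling selection bias by the entropy of the selected index is an idea of Russo and Zou (2016). We handle distance ties as Chaudhuri and Dasgupta (2014) do, and we use Stone's cone argument. Our lower bound develops Dasgupta's idea of halting queries where the classifier is wrong. The condition $k_n/\ln\ln n\to\infty$ also arises in a different problem, almost sure pointwise convergence under passive sampling (Devroye, 1982).

## 2. Preliminaries

**Query regions.** Let $p_t(z)\ge a_t$ be the probability, given the past, that the strategy buys $Y_t$ if $X_t=z$. We implement the strategy with independent uniform coins $U_t$, buying exactly when $X_t$ lies in

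$$A_t=\{z:p_t(z)\ge U_t\}.$$

The region $A_t$ is determined before $X_t$ arrives. Call time $t$ *blind* if $U_t\le a_t$, in which case $A_t=\mathcal X$. The blind times are independent of the stream, and their expected number up to time $n$ is $s_n$. We assume throughout that events involving the $A_t$ are measurable.

**Neighborhoods.** Given a test point $x$, rank $X_1,\dots,X_n$ by distance from $x$. Break ties with independent uniform variables $V_t$ drawn at prediction time. Let $S_m$ be the set of times with rank at most $m$. Let $B_m$ be the closed ball about $x$ that passes through the point of rank $m+1$, with $B_n=\mathcal X$. We consider two ways of choosing the *voters* of $S_m$.

- *Plain:* all $t\in S_m\cap Q_n$.
- *Screened:* all $t\in S_m$ with $A_t\supseteq B_m$.

Screened voters are labeled, and a blind time in $S_m$ is a voter of both kinds.

For $0<\epsilon\le1$, let $m_j=\min(n,\lfloor(1+\epsilon)^j\rfloor)$ for $j=0,1,\dots$, stopping at the first $j$ with $m_j=n$. The number $\ell$ of these indices is at most $2+\log_{1+\epsilon}n$.

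The **rounded $k$-NN rule**, plain or screened, finds the least $J$ such that $S_{m_J}$ has at least $k$ voters, and returns their majority label. Tied votes are resolved arbitrarily. If no such index exists, we say there is *no quorum*; then $J$ is the last index and the prediction is arbitrary. Neither version needs to know $\mu$.

Let $m^*$ be the rank of the $k$th nearest labeled point. A **$\kappa$-approximate $k$-NN rule** returns the majority of the plain voters of $S_m$ for some $m^*\le m\le\kappa m^*$. The choice of $m$ may depend on anything, including the labels and $\mathbf P$. Ordinary $k$-NN is 1-approximate, and the plain rounded rule is $(1+\epsilon)$-approximate.

**Assumptions.** For plain voting we assume (A3). For screened voting we need only the following, where $B(x,r)$ denotes a closed ball.

**(A4)** For $\mu$-almost every $x$, the $\mu$-average of $\eta$ over $B(x,r)$ tends to $\eta(x)$ as $r\downarrow0$.

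This is implied by (A3). By the Lebesgue–Besicovitch differentiation theorem, it holds for every distribution on $\mathbb R^D$.

**A single vote.** Define

$$F_x(z,v)=\mu\{z':d(x,z')<d(x,z)\}+v\,\mu\{z':d(x,z')=d(x,z)\}.$$

By the randomized probability integral transform, the variables $W_t=F_x(X_t,V_t)$ are independent and uniform on $[0,1]$. Almost surely they order the points by rank. Write $W_{(m)}$ for their order statistics, with $W_{(n+1)}=1$. Note that $W_t<\mu(B(x,r))$ implies $X_t\in B(x,r)$.

Call a label *wrong* if it differs from $h^*(x)$, and let $q(x)=\min(\eta(x),1-\eta(x))$. A number $w\in(0,1]$ is *$q$-safe* at $x$

- for plain voting, if $\Pr(Y_1\text{ wrong}\mid X_1,V_1)\le q$ almost surely on $\{W_1<w\}$;
- for screened voting, if $\Pr(Y_1\text{ wrong}\mid W_1<w')\le q$ for all $0<w'\le w$.

The first condition implies the second. Our assumptions enter only through the next lemma, which is proved in the appendix.

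**Lemma 1** *Assume (A3) for plain voting or (A4) for screened voting. For each $\tau>0$ there is a measurable function $w_\tau>0$ such that $w_\tau(x)$ is $(q(x)+\tau)$-safe at $\mu$-almost every $x$.*

Let $\rho(q)=2\sqrt{q(1-q)}$. In a neighborhood of fixed size, the usual Chernoff bound survives any strategy.

**Lemma 2** *Fix $x,m,k$, and let $w$ be $q$-safe at $x$, where $0<q<1/2$. Then*

$$\Pr\big(W_{(m+1)}\le w,\ S_m\text{ has at least }k\text{ voters, and at least half of them are wrong}\big)\le\rho(q)^k.$$

**Proof** Condition on all the coins, on the set $S_m$, and on the triples $(X_t,V_t,Y_t)$ for $t\notin S_m$. This determines $B_m$ and $w'=W_{(m+1)}$, and we may suppose $w'\le w$. The remaining triples are independent, each with its original law conditioned on $W_t<w'$. Reveal them in time order. Then $A_t$ is known before triple $t$ is revealed.

Given what has been revealed, and given that $t$ is a voter, $Y_t$ is wrong with probability at most $q$. For plain voting, this is because the bound holds at almost every possible location of $X_t$. For screened voting, it is because whether $t$ votes is already decided before its triple is revealed.

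Let $\zeta=\sqrt{(1-q)/q}$. Start a process at 1, and multiply it by $\zeta/\rho(q)$ for each wrong vote and by $1/(\zeta\rho(q))$ for each correct vote. Since $q'\zeta+(1-q')/\zeta\le\rho(q)$ for $q'\le q$, this is a nonnegative supermartingale. On the event in question, its final value is at least $\rho(q)^{-k}$. Markov's inequality completes the proof. ■

## 3. The risk of the rounded rule

By Lemma 2, a strategy can do harm only through its influence on the index $J$. We show that $J$ has small entropy, and that this entropy controls the risk. Write $s=s_n$, and suppose $s\ge k$.

If $M$ is a sum of independent indicators, then

$$\mathbb E\frac1{M+1}=\int_0^1\mathbb Eu^M\,du\le\int_0^1e^{-(1-u)\mathbb EM}\,du\le\frac1{\mathbb EM}.\tag{2}$$

**Lemma 3** *For every $x$ and $0<w\le1$,*

$$\mathbb E(1+\epsilon)^J\le\frac{4nk}s,\qquad\Pr\big(\text{no quorum, or }W_{(m_J+1)}>w\big)\le\frac{4k}{sw}.$$

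**Proof** Let $M$ count the blind times. Let $m^\circ$ be the rank of the $k$th nearest blind point, or $n$ if $M<k$. Given $M$, the blind ranks form a uniformly random subset of $\{1,\dots,n\}$, so $\mathbb E(m^\circ\mid M)\le k(n+1)/(M+1)$. By (2), $\mathbb Em^\circ\le k(n+1)/s$.

If $J\ge1$ then $m_{J-1}<m^\circ$. Hence $(1+\epsilon)^J\le2m^\circ$ in all cases, which gives the first claim.

Put $m'=\min(n,2m^\circ)\ge m_J$. This is independent of the order statistics, so

$$\mathbb EW_{(m'+1)}=\frac{\mathbb Em'+1}{n+1}\le\frac{3k}s.$$

Also $\Pr(M<k)\le k/s$, by (2). The second claim follows from Markov's inequality. ■

In Euclidean space, one labeled point can be close to only a small mass of test points. The proof is in the appendix.

**Lemma 4** *There are constants $c_D>1$, with $c_1=3$, such that for any $\mu$ on $\mathbb R^D$, any $z$ and any $p>0$, independent $X\sim\mu$ and uniform $V$ satisfy $\Pr(F_X(z,V)\le p)\le c_Dp$.*

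Set

$$\lambda=\frac ns,\qquad L=4+\ln\frac{6+\ln\lambda}\epsilon.\tag{3}$$

If $\mathcal X\subseteq\mathbb R^D$, we may instead take $\lambda=c_D\,\mathbb E|Q_n|/s$. In both cases $\lambda\ge1$.

**Lemma 5** *For a random test point $X\sim\mu$, the entropy of $J$, in nats, satisfies $H(J)\le L-1$.*

**Proof** Define $Z$ by $(1+\epsilon)^J=(nk/s)e^Z$. We first show that $\mathbb E|Z|\le6+\ln\lambda$. Since $Z_+\le e^{Z-1}$, Lemma 3 gives $\mathbb EZ_+\le4/e$. Also $(1+\epsilon)^J\ge m_J\ge k$, so $Z\ge-\ln(n/s)$. This settles the first choice of $\lambda$.

For the Euclidean choice, let $N=\mathbb E|Q_n|$, and consider a real number $1\le m<n$. If $(1+\epsilon)^J\le m$, then $S_{\lfloor m\rfloor}$ contains $k$ labeled points. So for any $p>0$, either $W_{(\lfloor m\rfloor)}>p$ or at least $k$ labeled points have $W_t\le p$.

The test point and tie-breakers are independent of the training process. By Lemma 4, the expected number of labeled points with $W_t\le p$ is therefore at most $c_DpN$. Thus

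$$\Pr\big((1+\epsilon)^J\le m\big)\le\inf_{p>0}\left(\frac m{np}+\frac{c_DpN}k\right)=2\sqrt{\frac{c_DmN}{nk}}.$$

For $m<1$ the event is empty. Taking $m=nke^{-t}/(c_DN)$ gives $\Pr(Z\le-\ln\lambda-t)\le2e^{-t/2}$ for $t\ge0$. Hence $\mathbb EZ_-\le\ln\lambda+4$, as needed.

We now have $\mathbb E|J-j_0|\le b$, where $j_0=\log_{1+\epsilon}(nk/s)$ and $b=(6+\ln\lambda)/\ln(1+\epsilon)\ge1$. Compare the law of $J$ with the law on the integers proportional to $e^{-|j-j_0|/b}$, whose normalizing sum is at most $1+2b$. Gibbs' inequality gives $H(J)\le1+\ln(3b)$. Since $\ln(1+\epsilon)\ge\epsilon\ln2$, this is at most $L-1$. ■

**Theorem 6** *Suppose a strategy meets (R1) and $s_n/k_n\to\infty$. Let $T_n$ be the rounded $k_n$-NN rule with any $0<\epsilon_n\le1$. Assume (A3) if it is plain, or (A4) if it is screened. Then, with $L_n$ as in (3),*

$$\mathbb ER_n\le R^*+\psi(L_n/k_n)+o(1)\le R^*+\sqrt{2L_n/k_n}+o(1).$$

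*The $o(1)$ term depends only on $\mathbf P$ and $s_n/k_n$, and not on the strategy.*

**Proof** Fix $\tau>0$. Let $g(x)=(|2\eta(x)-1|-2\tau)_+$, and define $u(x)\ge0$ by $g(x)=\psi(u(x)/k)$. Let $\mathcal E_j$ be the event of Lemma 2 at the test point $X$, with $m=m_j$ and $w=w_\tau(X)$. If $g(x)>0$, then $\rho(q(x)+\tau)^k=e^{-u(x)}$. If $g(x)=0$, then $u(x)=0$. In both cases,

$$\Pr(\mathcal E_j\mid X=x)\le e^{-u(x)}.$$

Put $\xi=u(X)1(\mathcal E_J)$ and $\pi_j=\Pr(J=j)$. For $t\ge0$,

$$\Pr\left(\xi>t+\ln\frac1{\pi_J}\right)\le\sum_{j:\pi_j>0}\Pr\left(\mathcal E_j,\ u(X)>t+\ln\frac1{\pi_j}\right)\le\sum_j\pi_je^{-t}=e^{-t}.$$

Therefore $\mathbb E\xi\le H(J)+1\le L$.

If $T_n(X)\ne h^*(X)$, then either $\mathcal E_J$ occurs or the exceptional event of Lemma 3 does. So

$$
\begin{aligned}
\mathbb ER_n-R^*&=\mathbb E\big[\,|2\eta(X)-1|\;1(T_n(X)\ne h^*(X))\big]\\
&\le2\tau+\mathbb E\min\left(1,\frac{4k}{s\,w_\tau(X)}\right)+\mathbb E\psi(\xi/k).
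\end{aligned}
$$

Since $\psi$ is increasing and concave, the last term is at most $\psi(L/k)$. The middle term vanishes as $s/k\to\infty$, by dominated convergence. As $\tau$ was arbitrary, the theorem follows. ■

The figure $3.7/\sqrt k$ in the introduction comes from $\epsilon=1$ and $\lambda=3\cdot1000$.

To see why screening is needed when (A3) fails, let $\mu$ be uniform on $[0,1]$, and let $\eta$ be the indicator of

$$G=\bigcup_{j\ge1}\ \bigcup_{0\le i<2^j}\big(i2^{-j},\ i2^{-j}+\alpha4^{-j}\big),\qquad0<\alpha<1.$$

Then $\mu(G)\le\alpha$ and $R^*=0$. Query all points in $G$, query other points with probability $1/t$, and take $k_n=o(\ln n)$.

For large $n$, the ball of radius $n^{-1/4}$ about $x\in(0,1)$ meets $G$ in mass at least $\alpha n^{-1/2}/4$. With probability tending to 1, it thus holds at least $k_n$ labels and at most $3n^{3/4}$ stream points. The first $3\kappa n^{3/4}$ ranks contain $o(1)$ blind points in expectation. So every $\kappa$-approximate rule predicts 1 with probability tending to 1, and its asymptotic risk is at least $1-\alpha$.

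## 4. A matching example

### 4.1. Model and result

Let $\mathcal X\subset[0,1]$ be the Cantor set obtained by repeatedly deleting middle halves. Its $2^j$ pieces at depth $j$ are called *cells*, and $\mu$ gives each of them mass $2^{-j}$. Any point is strictly closer to all points of its own cell than to any point outside it. Let $\eta\equiv(1-g)/2$ with $0<g<1$, so that predicting 1 incurs excess risk $g$.

**Theorem 7** *For every $\kappa\ge1$ and $0<\delta<1$ there is a constant $C$ with the following property. Suppose $k,\lambda\ge C$, $k\le s_n\le n/\lambda$, and*

$$g\le\psi\left(\frac{(1-\delta)\ln\ln\lambda}{\kappa k}\right).$$

*Then there is a strategy meeting (R1), with $\mathbb E|Q_n|\le\lambda s_n$, under which every $\kappa$-approximate $k$-NN rule has $\Pr(T_n(x)=1)\ge1-\delta$ for all $x$. The same holds for the screened rounded rule if $1+\epsilon\le\kappa$. The first $\lfloor s_n/k\rfloor$ steps of the strategy can be prescribed arbitrarily, subject to (R1).*

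### 4.2. Analysis outline

The strategy buys a batch of labels in each cell. It abandons the cell if the batch favors the label 1, and otherwise tries again in its subcells. There is time for roughly $\ln\lambda$ attempts.

In this section, $o(1)$ refers to $\min(k,\lambda)\to\infty$ with $\kappa,\delta$ fixed, uniformly in the other parameters. We take $k$ and $\lambda$ large whenever needed. Write $s=s_n$ and

$$\Lambda=\ln\ln\lambda,\qquad K=\lceil(1+\delta/2)\kappa k\rceil,\qquad\theta=9\kappa/\sqrt\delta,\qquad\beta=-\tfrac12\ln(1-g^2).$$

Then $K\le(1+\delta)\kappa k$ and $g=\psi(\beta)$, so

$$K\beta\le(1-\delta^2)\Lambda,\qquad g\le\sqrt{2\beta}.\tag{4}$$

Let $b$ be the power of two in $[e^{4\Lambda},2e^{4\Lambda})$, and let $r=\lfloor\ln\lambda/\ln b\rfloor-3$. Then $e^\Lambda/(5\Lambda)\le r\le e^\Lambda$. Let $\mu_1$ be the power of $1/2$ in $(K/(2sb),K/(sb)]$. A *level-$i$ cell* is a cell of mass $\mu_i=\mu_1b^{1-i}$.

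After time $n_0=\lfloor s/k\rfloor$, run $r$ consecutive rounds, with round $i$ lasting $\lceil bK/\mu_i\rceil$ steps. Call $2Y_t-1$ the *sign* of time $t$.

**(S)** In round $i$, in each level-$i$ cell that is not inside a frozen cell, query the first $K$ points to arrive. Freeze the cell if $K$ points arrived and their signs sum to at least $\theta\sqrt K$. Query any other point $X_t$, $t>n_0$, with probability $a_t$.

Round $i$ lasts at most $3sb^{i+1}$ steps, so the rounds take at most $sb^{r+2}\le\lambda s/b$ steps altogether. They therefore finish by time $n$, and

$$\mathbb E|Q_n|\le n_0+\lambda s/b+s\le\lambda s.$$

Fix $x$. Let $C_i$ be its level-$i$ cell, and $n_i$ the number of $X_1,\dots,X_n$ in $C_i$, for $1\le i\le r$. The *batch* $G_i$ consists of the first $K$ times in round $i$ with $X_t\in C_i$, or all such times if there are fewer. It is defined whether or not these points are queried. A batch *succeeds* if it has $K$ elements and its signs sum to at least $\theta\sqrt K$.

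Let $O_i$ consist of the times $t\le n$, $t\notin G_i$, with $X_t\in C_i$ that are blind or belong to an earlier batch. The sets $G_i$ and $O_i$ depend only on the instances and coins. The labels are i.i.d. and independent of both.

We use four events.

- $(E_1)$ No point with $t\le n_0$ falls in $C_1$. For every $i$, we have $|G_i|=K$ and $|O_i|\le k/2$, and all partial sums of the signs in $O_i$, taken in rank order, have absolute value below $\sqrt K$.
- $(E_2)$ Some batch succeeds. Let $I$ be the index of the first.
- $(E_3)$ At least $k$ points of $G_I$ have rank at most $(n_I-1)/\kappa$.
- $(E_4)$ For every integer $k/2\le v\le K$, the signs of the $v$ nearest points of $G_I$ sum to more than $\sqrt K$.

**Lemma 8** *If all four events occur, the rules in Theorem 7 predict 1 at $x$.*

**Proof** The strategy freezes $C_I$, and the labeled points in that cell are exactly $G_I\cup O_I$. By $E_3$, a $\kappa$-approximate rule uses a size $m<n_I$, so $B_m\subseteq C_I$. It has at least $k$ voters, of which at most $k/2$ are in $O_I$. The voters from $G_I$ contribute more than $\sqrt K$ by $E_4$, and those from $O_I$ contribute more than $-\sqrt K$ by $E_1$. So the majority is 1.

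Every $t\in G_I\cup O_I$ has $A_t\supseteq C_I$. Screening therefore changes nothing at sizes below $n_I$, and the screened rounded rule agrees with the plain one. ■

Let $\mathcal F$ be the event that all batches have $K$ elements. It contains $E_1$ and depends only on the instances.

### 4.3. Event $E_1$

**Lemma 9** $\Pr(\overline{E_1})=o(1)$.

**Proof** An early point falls in $C_1$ with probability at most $n_0\mu_1\le2\kappa/b$. The number of arrivals in $C_i$ during round $i$ is binomial with mean at least $bK$. By Chebyshev's inequality, $\Pr(|G_i|<K)\le4/b$.

Each point of $G_j$ is distributed according to $\mu$ conditioned on $C_j$. Hence

$$\mathbb E|O_i|\le\sum_{j<i}Kb^{j-i}+s\mu_i\le\frac{3K}b,$$

and $\Pr(|O_i|>k/2)\le12\kappa/b$.

The signs have mean $-g$ and variance at most 1. Condition on the instances and coins, and apply Doob's $L^2$ inequality. The largest absolute partial sum over $O_i$ then has expectation at most

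$$g\,\mathbb E|O_i|+2\sqrt{\mathbb E|O_i|}\le\sqrt K\left(\frac{3\sqrt{2\Lambda}}b+\frac4{\sqrt b}\right),$$

where we used (4). Apply Markov's inequality and sum all these bounds over $i\le r$. The total is $o(1)$, because $r\le e^\Lambda$ and $b\ge e^{4\Lambda}$. ■

### 4.4. Event $E_2$

**Lemma 10** $\Pr(\mathcal F\cap\overline{E_2})=o(1)$.

**Proof** Given $\mathcal F$, the batches succeed independently with a common probability $\alpha$. Relative to fair coins, a sequence of $K$ signs with sum $\sigma$ has likelihood ratio $e^{-K\beta}\zeta^{-\sigma}$, where

$$\zeta=\sqrt{\frac{1+g}{1-g}},\qquad\ln\zeta=\beta+\ln(1+g)\le\beta+\sqrt{2\beta}.$$

By the central limit theorem, a sum of $K$ fair signs lies in $[\theta\sqrt K,2\theta\sqrt K]$ with probability bounded away from zero. With (4), this gives

$$\ln\alpha\ge-K\beta-2\theta\sqrt K\big(\beta+\sqrt{2\beta}\big)-O(1)\ge-(1-\delta^2+o(1))\Lambda.$$

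Since $r\ge e^\Lambda/(5\Lambda)$, we have $r\alpha\to\infty$, and $(1-\alpha)^r=o(1)$. ■

### 4.5. Event $E_3$

**Lemma 11** $\Pr(\mathcal F\cap E_2\cap\overline{E_3})=o(1)$.

**Proof** Fix $i$, and condition on the set of times at which the stream visits $C_i$. This determines $G_i$. If $|G_i|=K$, its ranks form a uniformly random $K$-subset of $\{1,\dots,n_i\}$. The number of them that are at most $(n_i-1)/\kappa$ is hypergeometric, with mean at least $K/\kappa-2\ge(1+\delta/2)k-2$ and variance at most $K$. It is below $k$ with probability at most $K/(\delta k/2-2)^2=o(1)$.

Given any instances for which $\mathcal F$ holds, $I=i$ has probability $\alpha(1-\alpha)^{i-1}$. These weights do not depend on the instances and sum to at most 1. So the same bound applies at the random index $I$. ■

### 4.6. Event $E_4$

**Lemma 12** $\Pr(\mathcal F\cap E_2\cap\overline{E_4})\le\delta/5$.

**Proof** Condition on the instances, on $I$, and on the sum of the signs in $G_I$. These signs are then in uniformly random order. Let $\bar\sigma_v$ be the average of the nearest $v$. The sequence $\bar\sigma_K,\bar\sigma_{K-1},\dots,\bar\sigma_{\lceil k/2\rceil}$ is a martingale. It starts at a value of at least $\theta/\sqrt K$, and its last term has variance at most $2/k$.

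By Kolmogorov's maximal inequality, it falls below $\theta/(2\sqrt K)$ with probability at most $8K/(k\theta^2)\le\delta/5$. Otherwise, every sum in $E_4$ is at least

$$\frac{k\theta}{4\sqrt K}\ge\frac\theta{8\kappa}\sqrt K>\sqrt K.\qquad■$$

By Lemmas 8–12, the prediction is 1 except with probability $\delta/5+o(1)$. This proves Theorem 7.

### 4.7. The worst-case risk

**Corollary 13** *Fix $(a_t)$ and $(k_n)$ with $k_n\to\infty$ and $s_n/k_n\to\infty$, and let*

$$y=\limsup_n\frac{\ln\ln(en/s_n)}{k_n}\in[0,\infty].$$

*Consider the supremum of $\limsup_n(\mathbb ER_n-R^*)$ over all spaces, all (R1) strategies, and all distributions satisfying (A3), or (A4) in the screened case.*

*(a) For either rounded rule with $\epsilon_n=1/k_n$, the supremum equals $\psi(y)$.*

*(b) For any $\kappa$-approximate $k_n$-NN rule, it is at least $\psi(y/\kappa)$.*

**Proof** With $\epsilon_n=1/k_n$ we have $\limsup L_n/k_n=y$, so Theorem 6 gives the upper bound in (a).

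For (b), suppose $y>0$. Fix $0<g<\psi(y/\kappa)$, and take $\delta$ so small that $g<\psi((1-\delta)y/\kappa)$. Choose times $t_1<t_2<\cdots$ along which the limit superior is attained, with $s_{t_{j+1}}/k_{t_{j+1}}\ge t_j$. Along this sequence $n/s_n\to\infty$. After discarding finitely many terms, Theorem 7 applies at each $t_j$ with $\lambda=t_j/s_{t_j}$.

Prescribe that the strategy for $t_{j+1}$ follows the one for $t_j$ up to time $t_j$. This defines a single strategy with $\limsup_n(\mathbb ER_n-R^*)\ge(1-\delta)g$. Let $\delta\downarrow0$ and $g\uparrow\psi(y/\kappa)$.

The same argument covers both rounded rules for every $\kappa>1$, which completes (a). ■

Thus some approximate $k_n$-NN rule is consistent under all (R1) strategies if and only if $y=0$.

The same splicing works for fixed $k$ and $a_t\equiv\gamma$, with $\lambda=1/\gamma$. Take $\epsilon=1/\ln\ln(1/\gamma)$, and note that $\psi(cy)\ge c\psi(y)$ for $0\le c\le1$. Theorems 6 and 7 then show that the worst asymptotic excess risk of the rounded rule is

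$$(1+o(1))\;\psi\left(\frac{\ln\ln(1/\gamma)}k\right)$$

as $k\to\infty$ and $\gamma\to0$, at any relative speed.

## 5. Consistency with arbitrarily few random queries

We now recover all of (1) under (R1), however slowly $s_n$ grows. Corollary 13 shows that, for slowly growing $k_n$, the rule must sometimes look beyond the $k_n$ nearest labels. A factor of order $\ln\ln n$ suffices.

Take $\epsilon=1$, so that $\ell\le2+\log_2n$, and let $\bar k=\lceil40k(1+\ln\ell)\rceil$. The **guarded $k$-NN rule** computes the size $m_J$ used by the rounded $\bar k$-NN rule, and the rank $m^\circ$ of the $k$th nearest blind point, as in Lemma 3. If $m_J<m^\circ$, it returns the rounded vote. Otherwise it returns the majority of the $k$ nearest blind labels, predicting arbitrarily if there are fewer. Its neighborhood is never larger than that of the rounded $\bar k$-NN rule.

**Theorem 14** *Suppose a strategy meets (R1) and $s_n/k_n\to\infty$. Assume (A3) for plain voting or (A4) for screened voting. Then the guarded $k_n$-NN rule satisfies*

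$$
\limsup_n\mathbb ER_n\le\begin{cases}2R^*&\text{if }k_n\equiv1,\\ R^*+1/\sqrt k&\text{if }k_n\equiv k,\\ R^*&\text{if }k_n\to\infty.\end{cases}
$$

*With screening, this holds for every distribution on $\mathbb R^D$.*

**Proof** By Fatou's lemma, it is enough to bound the limit superior of the conditional risk at almost every $x$. Write $q_0=q(x)$ and $e_n=\Pr(T_n(x)\ne h^*(x))$. The conditional risk is $q_0+(1-2q_0)e_n$, so we may assume $q_0<1/2$. Take $q_0<q<1/2$ and a $q$-safe $w$, and write $\rho=\rho(q)$ and $k=k_n$.

By (2), more than $k$ blind points have $W_t<w$, except with probability at most $(k+1)/(ws_n)=o(1)$. Work on this event. Given the coins and the $(k+1)$th smallest blind value of $W_t$, the $k$ nearest blind labels, listed in time order, are independent. Each is wrong with probability at most $q$. Their vote is wrong with probability at most $q$ if $k=1$, and at most $\rho^k$ in general, by the calculation in Lemma 2.

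If the rounded vote is used, then it has a quorum and $W_{(m_J+1)}\le W_{(m^\circ)}<w$. Summing Lemma 2 over the $\ell$ sizes bounds its contribution to $e_n$ by $\ell\rho^{\bar k}$. This is at most $\rho^{40k}$ whenever $\rho^{40k}\le1/e$.

*Case $k_n\equiv1$.* If $q_0\ge1/3$, the conditional risk is at most $1-q_0\le2q_0$. Otherwise take $q\le1/3$. The ratio $\rho^{20}/q=4^{10}q^9(1-q)^{10}$ increases on $(0,1/3]$ to $3(8/9)^{10}<1$, so $\rho^{40}\le q^2$. Letting $q\downarrow q_0$ gives $\limsup e_n\le q_0+q_0^2$. The limiting conditional risk is at most $q_0+(1-2q_0)(q_0+q_0^2)\le2q_0$.

*Case $k_n\equiv k$.* Put $z=(1-2q_0)\sqrt k$. If $z\le1$, the conditional excess risk is at most $1/\sqrt k$. If $z>1$, use $\rho(q_0)^k\le e^{-z^2/2}$ and let $q\downarrow q_0$. The limiting excess is at most

$$\frac z{\sqrt k}\left(e^{-z^2/2}+e^{-20z^2}\right)\le\frac{e^{-1/2}+e^{-20}}{\sqrt k}<\frac1{\sqrt k}.$$

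*Case $k_n\to\infty$.* Here $e_n\le\rho^{k_n}+\rho^{40k_n}+o(1)\to0$. ■

## 6. Rates of convergence in a simple setting

Screening discards some votes, so we check that it preserves the benefit of well-placed queries. Once a strategy has covered a ball for long enough, the rounded rule is accurate at its center, whatever else is queried.

**Theorem 15** *Let $B$ be a closed ball about $x$ of mass $p$, throughout which labels differ from $h^*(x)$ with probability at most $(1-g)/2$, where $0<g<1$. Fix $\mathcal T\subseteq\{1,\dots,n\}$ with $p|\mathcal T|\ge32k$. Then either rounded $k$-NN rule satisfies*

$$\Pr\big(T_n(x)\ne h^*(x),\text{ and }A_t\supseteq B\text{ for all }t\in\mathcal T\big)\le\ell e^{-kg^2/2}+3e^{-k}.$$

**Proof** By Chernoff bounds, each of the following fails with probability at most $e^{-k}$:

- at least $k$ times in $\mathcal T$ have $W_t<p/8$;
- at most $np/4$ times have $W_t<p/8$;
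- more than $np/2$ times have $W_t<p$.

Suppose all three hold and $A_t\supseteq B$ for all $t\in\mathcal T$. Let $m$ be the first grid size for which $S_m$ includes every time with $W_t<p/8$. Then $m<np/2$, so $W_{(m+1)}<p$ and $B_m\subseteq B$. Thus $S_m$ has at least $k$ voters, and $m_J\le m$. Apply Lemma 2 to each grid size, with $w=p$ and $\rho((1-g)/2)\le e^{-g^2/2}$. ■

For example, let $\mu$ be uniform on $[0,1]$, let $|2\eta-1|\ge g$, and let $h^*$ change value at $\nu\ge1$ points. Suppose the strategy tracks these points, in the sense that $A_t$ includes everything within $100k/t$ of them. These intervals account for $O(\nu k\ln n)$ labels in expectation.

If $x$ is at distance $z\ge64k/n$ from the nearest change point, Theorem 15 applies with $B=B(x,z/2)$ and $\mathcal T=\{1,\dots,\lceil64k/z\rceil\}$. The remaining points have mass at most $128\nu k/n$. With $\epsilon=1$ and $k=\lceil4g^{-2}\ln n\rceil$, the excess risk is therefore $O(\nu\ln n/(g^2n))$, with or without screening.

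## References

R. Bhattacharjee, G. So, and S. Dasgupta. Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. In *Advances in Neural Information Processing Systems*, 2025.

K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. In *Advances in Neural Information Processing Systems*, 2014.

T. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

S. Dasgupta. Consistency of nearest neighbor classification under selective sampling. In *Conference on Learning Theory*, pages 18.1–18.15, 2012.

S. Dasgupta and Y. Freund. Active learning using region-based sampling. arXiv:2303.02721, 2023.

S. Delattre and S. Gaïffas. Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications*, 121, 2011.

L. Devroye. Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61:467–481, 1982.

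J. Goetz and A. Tewari. Not all are made equal: consistency of weighted averaging estimators under active learning. arXiv:1910.05321, 2019.

A. Kontorovich, S. Sabato, and R. Urner. Active nearest-neighbor learning in metric spaces. In *Advances in Neural Information Processing Systems*, 2016.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Artificial Intelligence and Statistics*, 2016.

C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–645, 1977.

## Appendix A. Proof details

**Proof of Lemma 1** By separability, almost every $x$ has $\mu(B(x,r))>0$ for all $r>0$.

Assume (A3). At an atom, take $w_\tau(x)=\mu(\{x\})$. Then $W_1<w_\tau(x)$ forces $X_1=x$. At any other continuity point, let $r$ be the largest of $1,1/2,1/3,\dots$ such that $|\eta-\eta(x)|\le\tau$ almost everywhere on $B(x,r)$, and take $w_\tau(x)=\mu(B(x,r))$. Then $W_1<w_\tau(x)$ forces $X_1\in B(x,r)$, which gives safety for plain voting.

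Assume (A4). Let $r$ be the largest of $1,1/2,1/3,\dots$ such that

$$\left|\int_B(\eta-\eta(x))\,d\mu\right|\le\tau\mu(B)\tag{5}$$

for all closed balls $B$ about $x$ of radius at most $r$. Again take $w_\tau(x)=\mu(B(x,r))$. By taking increasing limits, (5) also holds for open balls of radius at most $r$.

Given $0<w'\le w_\tau(x)$, let $r'\le r$ be the least radius with $\mu(B(x,r'))\ge w'$. The measure $\Pr(X_1\in\cdot\,,\,W_1<w')$ is a convex combination of the restrictions of $\mu$ to the open and closed balls of radius $r'$. Hence

$$\big|\Pr(Y_1=1\mid W_1<w')-\eta(x)\big|\le\tau,$$

which gives safety for screened voting.

In both cases $w_\tau$ is measurable by Fubini's theorem, since right-continuity allows (5) to be checked at rational radii. On the exceptional null set, put $w_\tau=1$. ■

**Proof of Lemma 4** Partition $\mathbb R^D\setminus\{z\}$ into finitely many Borel cones with apex $z$, such that any two directions in one cone make an angle below $\pi/3$. The number of cones depends only on $D$, and two suffice when $D=1$.

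If $x$ and $x'$ lie in the same cone $C$ and $\|x'-z\|\le\|x-z\|$, then $\|x-x'\|<\|x-z\|$. So for $x\in C$ and any $v$,

$$F_x(z,v)\ge\mu\{x'\in C:\|x'-z\|\le\|x-z\|\}.$$

The set of $x\in C$ for which the right side is at most $p$ has mass at most $p$. The case $X=z$ contributes $\mu(\{z\})\Pr(V\mu(\{z\})\le p)\le p$. Take $c_D$ to be one more than the number of cones. ■
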